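# Poisson crossed effect models, Gibbs samplers and solvable polymers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact convergence rates for Gibbs samplers in multilevel models have so far relied on Gaussianity, which makes the sampler a linear autoregression. We show that the sampler for the Poisson–Gamma crossed effect model is also linear in suitable coordinates, where it becomes the log-gamma directed polymer. Under identifiability constraints and scale-free priors it becomes the strict-weak polymer. For any number of factors, we compute the exact $L^2$ rate, the essential spectral radius and every eigenvalue beyond that radius. This covers the constrained case and the unconstrained case with a scale-free prior on the intercept. For arbitrary proper Gamma priors, the spectrum of the unconstrained sampler does not depend on the scan order. Two Gaussian predictions fail: the rate changes form when priors are weak, and an identifiability constraint can slow the sampler by an arbitrarily large factor.

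## 1 Introduction

A Gibbs sampler with Gaussian target is a linear autoregression, so its rate of convergence is the spectral radius of a matrix (Roberts and Sahu, 1997). The multigrid decomposition of Zanella and Roberts (2021), henceforth ZR, makes this radius computable for multilevel models. Consider a complete crossed design with $N$ observations of precision $\tau_e$, where factor $s$ has $n_s$ levels of prior precision $\tau_s$. Papaspiliopoulos, Roberts and Zanella (2020) obtain

$$
\rho=\max_s \frac{N\tau_e}{N\tau_e+n_s\tau_s},\tag{1}
$$

and ZR prove that linear identifiability constraints always lower this rate.

ZR also simulate a Poisson version of the model, and the results agree with the Gaussian theory. They observe that it has its own multigrid decomposition, with a nonlinear coarse chain, and suggest that the rate might be bounded using iterated random functions. We ask a different question: *is the Poisson sampler also linear in the right coordinates, so that its rate can be computed exactly?* It is linear, and for scale-free priors we compute its rate.

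Work since ZR gives Gaussian rates for vector-valued effects and more general designs (Yang and Liu, 2021; Papaspiliopoulos, Stumpf-Fétizon and Zanella, 2023). For non-Gaussian targets, there are asymptotic mixing bounds for two-level models (Ascolani and Zanella, 2024) and random-scan bounds under strong log-concavity (Ascolani, Lavenant and Zanella, 2024). Exact non-Gaussian spectra are known for two-component samplers and related reversible chains with polynomial eigenfunctions (Diaconis, Khare and Saloff-Coste, 2008; Khare and Zhou, 2009). Our chains have arbitrarily many blocks and are not reversible, and only polynomials of bounded degree are square integrable. We know of no earlier exact rate for a non-Gaussian crossed effect model.

Several ingredients have precedents.

- With one factor, our recursion is the one found for Bayesian linear regression by Rajaratnam and Sparks (2015); see also Sixta and Rosenthal (2021). Its diffusion analogue has finitely many eigenvalues together with continuous spectrum (Wong, 1964).
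- The log-gamma polymer is due to Seppäläinen (2012), and its chain of ratios appears in Corwin, O'Connell, Seppäläinen and Zygouras (2014). The strict-weak polymer is due to Corwin, Seppäläinen and Shen (2015) and O'Connell and Ortmann (2015).
- At zero temperature such chains are queues in series. There, Dieker and Warren (2010) showed that the bottleneck queue determines how fast transition probabilities relax.

As in ZR, the *rate of convergence* $\rho$ is the spectral radius of the transition operator on mean-zero functions in $L^2(\pi)$, where $\pi$ is the posterior. We call $1/(1-\rho)$ the *relaxation time*.

### 1.1 Overview of the paper

Section 2 introduces the model and an example. Section 3 gives the linear representation, and Section 4 the spectrum and rates. Section 5 treats proper priors, and Section 6 states what remains open. The longer proofs are in the supplementary material.

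## 2 Poisson crossed effect models

**Model CkP.** For $i_s=1,\dots,n_s$ and $s=1,\dots,k$, observe independent counts

$$
y_{i_1\dots i_k}\sim \mathrm{Poisson}\big(\mu\,a^{(1)}_{i_1}\cdots a^{(k)}_{i_k}\big).
$$

The priors are independent, with $\mu\sim\mathrm{Gamma}(\alpha_0,\beta_0)$ and $a^{(s)}_i\sim\mathrm{Gamma}(\alpha_s,\beta_s)$.

Here $\mathrm{Gamma}(\alpha,\beta)$ has density proportional to $x^{\alpha-1}e^{-\beta x}$, with $\alpha,\beta\ge0$. We call it *scale-free* if $\beta=0$. The choice $\alpha_0=\beta_0=0$ is flat on $\log\mu$, and corresponds to the flat prior behind (1). Let $y$ be the total count and $y^{(s)}_i$ the total at level $i$ of factor $s$. We assume that $\alpha_0+y$ and all $\alpha_s+y^{(s)}_i$ are positive.

We allow constraints $\sum_{i\in S_s}a^{(s)}_i=1$, where $S_s$ is a set of levels and $S_s=\emptyset$ means no constraint. Up to scaling, the constraints simulated by ZR are the corner constraint $S_s=\{1\}$ and the mean constraint $S_s=\{1,\dots,n_s\}$.

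**Sampler GS.** At each iteration, draw $\mu,\mathbf a^{(1)},\dots,\mathbf a^{(k)}$ in turn from their full conditionals.

Put $x_0=\mu$, $x_s=\sum_i a_i^{(s)}$, $c_0=0$, $c_s=\mathbb 1(S_s\ne\emptyset)$, and

$$
\theta_0=\alpha_0+y,\qquad \theta_s=\sum_{i\notin S_s}\big(\alpha_s+y^{(s)}_i\big).
$$

The likelihood is a monomial times $\exp(-x_0x_1\cdots x_k)$. Hence the proportions of $\mathbf a^{(s)}$ within $S_s$, and within its complement, are Dirichlet vectors. They are independent of everything else and are drawn afresh at each iteration. This is the decomposition observed by ZR. The nonzero spectrum of GS is therefore that of the *skeleton chain*

$$
x_s\leftarrow c_s+\frac{G_s}{\beta_s+\prod_{l\ne s}x_l},\qquad s=0,\dots,k,\tag{2}
$$

where each update uses a fresh $G_s\sim\mathrm{Gamma}(\theta_s,1)$. A factor with a mean constraint has $x_s\equiv1$, and we discard it from now on.

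### 2.1 An example

Take an $n\times n$ table, $n\ge3$, in which every count equals 2. Let $\alpha_0=\alpha_1=\alpha_2=2$, as in the simulations of ZR, and let $\beta_0=\beta_1=\beta_2\downarrow0$. Theorem 4 below gives the following limiting relaxation times. (Under the mean constraint the draws are independent.)

| Constraint | Relaxation time | $n=100$ |
|---|---|---|
| none | $(2n^2+2n-1)/(2n-3)$ | $102.5$ |
| corner | $(2n^2+1)/3$ | $6667$ |
| mean | $1$ | $1$ |

In the Gaussian model the second row can never exceed the first. Here it does so by a factor of about $2n/3$.

## 3 Linear representation of the Gibbs sampler

Two settings are exactly solvable.

- **(U)** There are no constraints, $\beta_0=0$, and $\beta_s>0$ and $\theta_s>\theta_0$ for $s\ge1$. After rescaling, we take $\beta_s=1$ for $s\ge1$. Put $W_s=1/x_s$.
- **(C)** Every factor is constrained, all the $\beta_s$ vanish, and $\theta_s<\theta_0$ for $s\ge1$. Put $W_s=x_s$.

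The inequalities on the $\theta_s$ say exactly that the posterior is proper. Integrating out $x_0$ shows that $W_1,\dots,W_k$ are independent under $\pi$. The law of $1/W_s$ is $\mathrm{Gamma}(\theta_s-\theta_0,1)$ in (U) and $\mathrm{Beta}(\theta_0-\theta_s,\theta_s)$ in (C). In both cases $W_s$ has finite positive moments of all orders below $|\theta_s-\theta_0|$.

**Theorem 1 (Linear representation).** *Let $Y_0=1$ and $Y_s=W_1\cdots W_s$. Then*

$$
Y_s(t)=A_s(t)\,Y_{s-1}(t)+B_s(t)\,Y_s(t-1),\qquad s=1,\dots,k,\tag{3}
$$

*where $(A_s,B_s)=(1/G_s,\;G_0/G_s)$ in (U) and $(A_s,B_s)=(1,\;G_s/G_0)$ in (C).*

*Proof.* Primes denote updated values. In (U) we have $x_0'=G_0Y_k$. When $x_s$ is updated, the product in (2) therefore equals $G_0Y_s/Y'_{s-1}$. In (C) we have $x_0'=G_0/Y_k$, and the product equals $G_0Y'_{s-1}/Y_s$. In both cases (2) becomes $W_s'=A_s+B_sY_s/Y'_{s-1}$. Multiply by $Y'_{s-1}$. ∎

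In (U), dividing $Y_s(t)$ by $\prod_{\tau\le t}G_0(\tau)$ gives

$$Z_s(t)=\big(Z_{s-1}(t)+Z_s(t-1)\big)/G_s(t),$$

the recursion for the partition functions of the log-gamma polymer. In (C), multiplying by the same product gives the strict-weak recursion

$$Z_s(t)=Z_{s-1}(t)+G_s(t)Z_s(t-1).$$

**Remark 1.** The unconstrained sampler is linear for proper priors too. List the successive draws in (2) as $X_1,X_2,\dots$ and set $Z_n=1/(X_1\cdots X_n)$. Then, for $n>k$,

$$G_{(n)}Z_n=\beta_{(n)}Z_{n-1}+Z_{n-k-1},$$

where $G_{(n)}$ and $\beta_{(n)}$ belong to the $n$th draw. This is a log-gamma polymer on a cylinder.

## 4 Explicit rates of convergence

In either setting, let $s_*\ge1$ minimize $|\theta_s-\theta_0|$. Write $\theta_-<\theta_+$ for the two numbers $\theta_0$ and $\theta_{s_*}$, and define

$$
d=\theta_+-\theta_-,\qquad m(v)=\frac{\Gamma(\theta_-+v)\,\Gamma(\theta_+-v)}{\Gamma(\theta_-)\,\Gamma(\theta_+)}.
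$$

**Theorem 2 (Spectrum).** *In (U) and (C), the essential spectral radius of GS on $L^2(\pi)$ is $m(d/2)$. The spectrum outside the closed disc of that radius consists exactly of those numbers*

$$
\lambda_j=\frac{\Gamma(\theta_0\pm|j|)}{\Gamma(\theta_0)}\prod_{s=1}^k\frac{\Gamma(\theta_s\mp j_s)}{\Gamma(\theta_s)},\qquad j\in\mathbb N_0^k,\quad |j|=\sum_sj_s<d/2,
$$

*that exceed $m(d/2)$. The upper signs apply in (U) and the lower signs in (C).*

**Corollary 1 (Rate of convergence).** *In (U) and (C), the rate of GS is*

$$
R(\theta_-,\theta_+)=\begin{cases}\dfrac{\theta_-}{\theta_++-1}\Big|_{\text{read as }\theta_-/(\theta_+-1)}, & d\ge2,\\[3mm] \dfrac{\Gamma\big((\theta_-+\theta_+)/2\big)^2}{\Gamma(\theta_-)\Gamma(\theta_+)}, & 0<d\le2.\end{cases}
$$

*Equivalently, $R(\theta_-,\theta_+)=m(\min\{1,d/2\})$.*

### 4.1 The unconstrained sampler

Take the flat prior on $\log\mu$. Then $\theta_-=y$ and $d=\min_s n_s\alpha_s$. The rate depends on the data only through $y$, and not at all on $\beta_1,\dots,\beta_k$. The relaxation time is

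$$
\frac{y+d-1}{d-1}\quad\text{if } d\ge2,\qquad\qquad (1+o(1))\,\frac{4y}{d^2}\ \text{ as } y\to\infty\quad\text{if } d\le2 .
$$

The Laplace approximation of the skeleton on the log scale is the Gaussian model with $N\tau_e=y$ and $n_s\tau_s=n_s\alpha_s$. For it, (1) gives relaxation time $(y+d)/d$. This is accurate when $d$ is large. For $d<2$ and large $y$, it is too small by a factor $4/d$. With five levels and $\mathrm{Gamma}(0.01,0.01)$ priors, that factor is 80.

### 4.2 Identifiability constraints

Take flat priors on the log scale for all parameters. Then $\theta_+=y$, and $d=\min_s\sum_{i\in S_s}y_i^{(s)}$ is the smallest baseline count. If $d\ge2$, then

$$
\rho=\frac{y-d}{y-1}.
$$

The best corner constraint therefore uses the most frequent level of each factor as baseline. When the counts are large and spread evenly over levels, $\rho$ is close to $\max_s(n_s-1)/n_s$, which is the Gaussian rate of ZR for flat priors.

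## 5 Proper priors

For proper priors the linear system is no longer triangular. It does retain an exact symmetry.

**Theorem 3 (Invariance under the scan order).** *Suppose that there are no constraints and that $\beta_0,\dots,\beta_k>0$. Then the transition operator of GS is Hilbert–Schmidt. Its nonzero eigenvalues, with their algebraic multiplicities, depend only on the product $\beta_0\cdots\beta_k$ and the unordered list $\theta_0,\dots,\theta_k$. In particular, all $(k+1)!$ scan orders have the same rate.*

Permutation symmetries are familiar for solvable polymers; see Corwin, Gu and Sorensen (2024) for the periodic case. The idea of realizing one by a local Markov kernel comes from Petrov (2021).

The next result transfers Corollary 1 to vague proper priors.

**Theorem 4 (Vague priors).** *Fix $\theta_0,\dots,\theta_k$, and let all the $\beta_s$ be positive. Consider either of the following limits.*

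1. *There are no constraints and $\beta_0\cdots\beta_k\to0$. The two smallest of $\theta_0,\dots,\theta_k$ are distinct, and are denoted $\theta_-<\theta_+$.*
2. *Every factor is constrained, $\theta_s<\theta_0$ for $s\ge1$, and $\max_s\beta_s\to0$. Here $\theta_\pm$ are as in (C).*

*Then $\limsup\rho\le R(\theta_-,\theta_+)$. If $\theta_+-\theta_->2$, then $\rho\to\theta_-/(\theta_+-1)$.*

**Corollary 2 (Identifiability can slow the sampler).** *For every $M$ there is a two-factor instance of Model CkP, with proper priors, in which corner constraints multiply the relaxation time by more than $M$.*

*Proof.* In the example of Section 2.1, $\theta_0=2n^2+2$. Without constraints, $\theta_1=\theta_2=2n^2+2n$. With corner constraints, $\theta_1=\theta_2=2n^2-2$. Both gaps exceed 2, so Theorem 4 gives the table. Take $n$ large and then the $\beta_s$ small. ∎

The cause is a conflict between the prior and the constraint. The prior pushes the free levels upwards with total shape $(n_s-1)\alpha_s$. This is resisted by $\alpha_0+y^{(s)}_1$, and $d$ is the difference between the two. When they nearly cancel, $\log x_s$ behaves like a random walk with very little drift.

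## 6 Conclusions and future work

The Poisson crossed effect sampler is a linear system with random coefficients. This gives exact rates for scale-free priors, and shows where the Gaussian theory is a reliable guide and where it is not.

We have no formula for the rate at fixed proper priors. The lower bound in Theorem 4 is proved only for $\theta_+-\theta_->2$. Models that mix free and corner-constrained factors are not covered, nor are incomplete designs.

---

# Supplementary material

## S1 Notation for the proofs

Let $E_s$ be the kernel that resamples $x_s$. It is an orthogonal projection in $L^2(\pi)$. The skeleton operator $E_0\cdots E_k$ has the same nonzero spectrum and essential spectral radius as $E_0\cdots E_kE_0$. On the range of $E_0$, the latter is the operator $P$ of the marginal chain $(x_1,\dots,x_k)$. Its adjoint $P^*$ is the same chain with the factors in reverse order.

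In Sections S2 and S3 we assume (U) or (C). The state space is $\{W_s>0\text{ for all }s\}$ in (U) and $\{W_s\ge1\text{ for all }s\}$ in (C). Recursion (3) maps every $Y\in[0,\infty)^k$ into it. Put

$$
V=\prod_{s=1}^k(1+W_s)\ \ge\ \max_{0\le s\le k}Y_s .
$$

Fix $0<v<d$. Let $\mathcal B_v$ be the Banach space of measurable functions with $\|f\|_v=\sup|f|/V^v<\infty$. Let $\mathcal P_v\subset\mathcal B_v$ be the polynomials in $Y$ of degree less than $v$. Since $V$ is symmetric in the factors, the same space $\mathcal B_v$ serves for both $P$ and $P^*$.

We use three elementary facts.

**(F1)** We have $\mathbb E B_s^v\le \mathbb E B_{s_*}^v=m(v)$, by log-convexity of $\Gamma$. The function $m$ is strictly log-convex and symmetric about $d/2$, and $m(0)=m(d)=1$.

**(F2)** Let $U=\prod_s(1+1/A_s)$. If $z_0=1$ and $z_s\ge A_sz_{s-1}$ for all $s$, then $V(z)\le Uz_k$. By (3), this applies to the updated state $Y'$.

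**(F3)** Let $H$ be the value of $Y_k'$ when $Y=(1,\dots,1)$, so that $Y'_k\le HV(Y)$. Then $(UH)^v$ times any polynomial in the $G_l$ is integrable. Indeed, $H$ is a sum of monomials in the $G_l$ with exponents at least $-1$. Negative exponents occur only for variables of shape $\theta_l>d$.

Constants $C$ may depend on $k$, the $\theta_s$, $v$ and the radii chosen below. They never depend on time or on the starting point.

## S2 Auxiliary lemmas

**Lemma 1 (Smoothing).** *If $\|f\|_v\le1$, then $g=Pf$ is smooth on $(0,\infty)^k$. For every multi-index $i$,*

$$|Y^i\partial^ig(Y)|\le C_iV(Y)^v.$$

*Proof.* Given $G_0$, the density of $Y'$ is $\prod_sh_s$, where $h_s=G_s^{\theta_s}e^{-G_s}/(\Gamma(\theta_s)D_s)$ and

$$
\text{(U):}\quad G_s=\frac{Y'_{s-1}+G_0Y_s}{Y'_s},\ \ D_s=Y_s';\qquad
\text{(C):}\quad G_s=\frac{G_0D_s}{Y_s},\ \ D_s=Y'_s-Y'_{s-1}.
$$

The support does not depend on $Y$, and $h_s$ depends on $Y$ only through $Y_s$.

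Write $Y_s\partial_sG_s=\eta G_s$. In (C), $\eta=-1$. In (U), $\eta\in(0,1)$ and $Y_s\partial_s\eta=\eta(1-\eta)$. It follows that $|Y_s^n\partial_s^nh_s|\le C_n(1+G_s)^nh_s$.

Changing $Y_s$ by a factor of at most 2 changes $G_s$ by a factor of at most 2. This gives the domination needed to differentiate under the integral. Hence

$$
|Y^i\partial^ig(Y)|\le C_i\,\mathbb E\Big[V(Y')^v\prod_s(1+G_s)^{i_s}\Big].
$$

Now use $V(Y')\le UHV(Y)$ and (F3). ∎

Decompose the solution of (3) as $Y(t)=Y^\circ(t)+\Delta(t)$, where $Y^\circ$ starts from $Y^\circ_s(0)=0$ for $s\ge1$. Then $\Delta$ solves (3) with $\Delta_0=0$. It is a linear function of $Y(0)$ with nonnegative coefficients. Part (a) of the next lemma is a version of the usual ratio comparison for planar polymers.

**Lemma 2.** *Let $t\ge1$.*

*(a) The ratio $\xi_s(t)=\Delta_s(t)/Y^\circ_s(t)$ is nondecreasing in $s$.*

*(b) For every $r>m(v)$, we have $\mathbb E\big[(U(t)\Delta_k(t))^v\big]\le Cr^tV(Y(0))^v$. Also $\mathbb E\big[(U(t)Y_k^\circ(t))^v\big]<\infty$.*

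*Proof.* (a) For $t=1$, use $Y^\circ_s=A_sY^\circ_{s-1}$ and $\Delta_s\ge A_s\Delta_{s-1}$.

For $t\ge2$, recursion (3) makes $\xi_s(t)$ a weighted average of $\xi_{s-1}(t)$ and $\xi_s(t-1)$. Assume the claim at time $t-1$. Assume also that $\xi_{s-1}(t)\le\xi_{s-1}(t-1)$, which holds for $s=1$ because $\xi_0=0$. Then $\xi_{s-1}(t)\le\xi_s(t-1)$, and so

$$\xi_{s-1}(t)\le\xi_s(t)\le\xi_s(t-1).$$

This completes both inductions.

(b) The functional $N(X)=(\mathbb EX^v)^{1/\max(1,v)}$ is subadditive on nonnegative variables and multiplicative on independent ones. Now $A_s(t)$ is independent of $\Delta_{s-1}(t)$, and $B_s(t)$ is independent of $\Delta_s(t-1)$. Therefore

$$
N(\Delta_s(t))\le N(A_s)N(\Delta_{s-1}(t))+N(B_s)N(\Delta_s(t-1)).
$$

By (F1) and induction on $s$, we get $\mathbb E\Delta_s(t)^v\le Cr^tV(Y(0))^v$.

Finally, $\Delta_k(t)\le H(t)\max_s\Delta_s(t-1)$, and $U(t)H(t)$ is independent of the past. So (F3) gives the first claim. Iterating (F3) gives the second. ∎

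**Lemma 3 (Reduction to polynomials).** *The space $\mathcal P_v$ is invariant under $P$, with eigenvalues $\lambda_j$, $|j|<v$. On the quotient $\mathcal B_v/\mathcal P_v$, the spectral radius of $P$ is at most $m(v)$.*

*Proof.* By (3), $Y'_s$ equals $B_sY_s$ plus an affine function of $Y_1,\dots,Y_{s-1}$. Hence $P$ does not raise degrees, and it is triangular when the monomials $Y^j$ are ordered by $\sum_s s\,j_s$. Its entries are finite by (F3). Its diagonal entries are $\mathbb E\prod_sB_s^{j_s}=\lambda_j$.

Let $\|f\|_v\le1$, $g=Pf$, $J=\lceil v\rceil$ and $t\ge1$. Omitting the time index, consider the Taylor polynomial

$$
Q=\sum_{|i|<J}\partial^ig(Y^\circ)\,\frac{\Delta^i}{i!}.
$$

For $0\le\tau\le1$, Lemma 1, (F2) and Lemma 2(a) give

$$
|\partial^ig(Y^\circ+\tau\Delta)|\,\Delta^i\le C\,U^v\,(Y_k^\circ+\tau\Delta_k)^v\,\xi_k^{|i|}.\tag{4}
$$

We claim that

$$
|g(Y^\circ+\Delta)-Q|\le C(U\Delta_k)^v.\tag{5}
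$$

If $\xi_k\le1$, Taylor's theorem and (4) bound the left side by $C(UY^\circ_k)^v\xi_k^J$. This gives (5) because $J\ge v$. If $\xi_k>1$, then (4) bounds $g(Y^\circ+\Delta)$ and each term of $Q$ separately by $C(U\Delta_k)^v$, because $|i|<v$.

The random variable $Q$ is a polynomial in $Y(0)$ of degree less than $v$. Its coefficients are integrable, by (4) at $Y(0)=(1,\dots,1)$ and Lemma 2(b). Thus $\mathbb EQ\in\mathcal P_v$. Taking expectations in (5) gives $\|P^{t+1}f-\mathbb EQ\|_v\le Cr^t$ for every $r>m(v)$. ∎

Say that a bounded operator *splits at $r$* if it has no spectrum on $|z|=r$ and its spectral projection for $|z|>r$ has finite rank.

**Lemma 4 (Passage to $L^2$).** *Let $P$ and $P^*$ be any mutually adjoint Markov kernels with invariant law $\pi$, and suppose $\pi(V^v)<\infty$. Suppose both split at $r$ on $\mathcal B_v$, with projections $\Pi$ and $\Pi'$. Then, for bounded $f$,*

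$$\|P^t(I-\Pi)f\|_{L^2(\pi)}\le Cr^t\|f\|_{L^2(\pi)}.$$

*Proof.* The operators $T_t=P^t(I-\Pi)$ and $T_t'=P^{*t}(I-\Pi')$ have norm at most $Cr^t$ on $\mathcal B_v$. For bounded $f$ and $g$,

$$
\pi(g\,P^t\Pi f)-\pi(f\,P^{*t}\Pi'g)=\pi(f\,T'_tg)-\pi(g\,T_tf)=O(r^t).
$$

The left side is a finite linear combination of sequences $t^n\lambda^t$ with $|\lambda|>r$. It must therefore vanish, and so $\pi(g\,T_tf)=\pi(f\,T_t'g)$.

Taking the supremum over bounded $g$ with $|g|\le V^v$ yields

$$\pi(V^v|T_tf|)\le Cr^t\,\pi(V^v|f|).$$

Thus $h\mapsto V^{-v}T_t(V^vh)$ has norm at most $Cr^t$ on both $L^\infty$ and $L^1(V^{2v}\pi)$. The Riesz–Thorin theorem gives the same bound on $L^2(V^{2v}\pi)$, which is the claim. ∎

## S3 Proofs for scale-free priors

**Proof of Theorem 2.** Take $v=d/2$. By the moment bounds of Section 3, $\pi(V^v)<\infty$ and $\mathcal P_v\subset L^2(\pi)$.

Let $r>m(v)$ differ from all the $\lambda_j$. Lemma 3, applied to both orders of the factors, shows that $P$ and $P^*$ split at $r$. It also shows that the range of $\Pi$ lies in $\mathcal P_v$. By Lemma 4 and the density of bounded functions, $P^t$ has norm at most $Cr^t$ on $L^2(\pi)/\mathcal P_v$.

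It follows that for $|z|>m(d/2)$ the operator $z-P$ is Fredholm on $L^2(\pi)$. It is invertible exactly when its restriction to $\mathcal P_v$ is invertible. This identifies the spectrum outside the disc and bounds the essential spectral radius by $m(d/2)$.

For the reverse bound, let $f_L$ be the indicator of $\{Y_{s_*}>L\}$, normalized in $L^2(\pi)$. Then $f_L\to0$ weakly as $L\to\infty$. Since $Y_{s_*}(t)\ge Y_{s_*}(0)\prod_{\tau\le t}B_{s_*}(\tau)$, the essential norm satisfies

$$
\|P^t\|_{\rm ess}\ \ge\ \limsup_{L\to\infty}\,\pi(f_L\,P^tf_L)\ \ge\ \mathbb P\Big(\sum_{\tau\le t}\log B_{s_*}(\tau)\ge0\Big).
$$

By Cramér's theorem, the $t$th root of the right side tends to $\inf_{u\ge0}\mathbb EB_{s_*}^u=m(d/2)$. ∎

**Proof of Corollary 1.** The index $j=0$ corresponds to the constants. If $d\le2$ there is no other index, and $\rho=m(d/2)$.

Suppose $d>2$ and $1\le|j|<d/2$. Hölder's inequality and (F1) give $\lambda_j\le m(|j|)\le m(1)<1$. The unit vector at $s_*$ attains $m(1)$, which exceeds $m(d/2)$. Hence $\rho=m(1)=\theta_-/(\theta_+-1)$. ∎

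## S4 Proofs for proper priors

**Proof of Theorem 3.** Replace each $x_s$ by $\beta_sx_s$, and put $q=1/\prod_s\beta_s$. The skeleton posterior becomes

$$
\pi_\theta(x)\propto\prod_{s=0}^kx_s^{\theta_s-1}\,\exp\Big(-\sum_sx_s-q\prod_sx_s\Big).
$$

Write $P_\theta=E_0\cdots E_k$. Changing the scan order amounts to permuting $\theta$, so it suffices to treat adjacent transpositions.

*Step 1: compactness.* Let $\mathsf p$ and $\mathsf p^*$ be the transition densities of $P_\theta$ and its adjoint. The squared Hilbert–Schmidt norm is $\iint\mathsf p(x,x')\mathsf p^*(x',x)\,dx\,dx'$. Each full conditional density is at most

$$x_s^{\theta_s-1}e^{-x_s}\Big(1+q\prod_{l\ne s}x_l\Big)^{\theta_s}\Big/\Gamma(\theta_s).$$

The integrand is therefore bounded by a polynomial times $\prod_s(x_sx_s')^{\theta_s-1}e^{-x_s-x'_s}$. So the integral is finite.

*Step 2: a kernel exchanging two shapes.* Call the two adjacent indices 1 and 2, and let $\theta'$ be $\theta$ with these entries exchanged. By symmetry we may assume $\delta=\theta_1-\theta_2>0$. Use the coordinates $p=x_1x_2$ and $u=x_2$. Let $K$ be the kernel that replaces $u$ by $w=u+\gamma$, where $\gamma\sim\mathrm{Gamma}(\delta,1)$. It keeps $p$ and all other coordinates fixed.

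The densities of $\pi_\theta$ and $\pi_{\theta'}$ are proportional to $p^{\delta}u^{-\delta-1}e^{-u-p/u}$ and $u^{\delta-1}e^{-u-p/u}$ respectively, times a common factor not involving $u$. The substitution $z=p/u-p/w$ gives

$$
\frac{1}{\Gamma(\delta)}\int_0^wp^\delta u^{-\delta-1}e^{-p/u}(w-u)^{\delta-1}du=w^{\delta-1}e^{-p/w}.
$$

Hence $\pi_\theta K=\pi_{\theta'}$, and $K$ is a contraction from $L^2(\pi_{\theta'})$ to $L^2(\pi_\theta)$.

*Step 3: $P_\theta K=KP_{\theta'}$.* The other updates see $(x_1,x_2)$ only through $p$, so they commute with $K$. It remains to prove $E_1E_2K=KE_1'E_2'$, where primes refer to $\theta'$.

Put $c=q\prod_{l\ne1,2}x_l$ and $b=1+cx_2$, where $x_2$ is the initial value. We compare the two laws of the final pair $(p,w)$, as densities with respect to

$$\frac{e^{-w-cp}\,dp\,dw}{p\,\Gamma(\theta_1)\Gamma(\theta_2)\Gamma(\delta)}.$$

Under $E_1E_2K$ the density is

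$$
\int_0^w\Big(\frac{bp}{u}\Big)^{\theta_1}e^{-bp/u}(u+cp)^{\theta_2}(w-u)^{\delta-1}\frac{du}{u}.\tag{6}
$$

Under $KE_1'E_2'$ it is

$$
\int_0^\infty\Big(\frac{(b+c\gamma)p}{w}\Big)^{\theta_2}e^{-(b+c\gamma)p/w-\gamma}\,(w+cp)^{\theta_1}\gamma^{\delta-1}\frac{d\gamma}{w}.\tag{7}
$$

In (7), substitute $\gamma=\dfrac{bp(w-u)}{u(w+cp)}$. Then

$$
\frac{(b+c\gamma)p}{w}=\frac{bp}{u}\cdot\frac{u+cp}{w+cp},\qquad \frac{(b+c\gamma)p}{w}+\gamma=\frac{bp}{u},\qquad \Big|\frac{d\gamma}{du}\Big|=\frac{bpw}{u^2(w+cp)}.
$$

The powers of $w+cp$ cancel, and (7) becomes (6).

*Step 4: $K$ and $K^*$ are injective.* Fix $p$ and the other coordinates. If $K^*g=0$, the finite measure $g\,\pi_\theta(du)$ has zero convolution with a Gamma law. Taking Laplace transforms gives $g=0$.

If $Kf=0$, then $F(w)=e^{-w}f(w)$ satisfies $\int_u^\infty(w-u)^{\delta-1}F(w)\,dw=0$ for almost all $u>0$. By Cauchy–Schwarz, $\int_u^\infty|F(w)|e^{w/4}dw<\infty$. We may therefore apply a further fractional integral, which raises $\delta$ to an integer. Repeated differentiation then gives $F=0$.

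*Step 5: conclusion.* Let $\lambda\ne0$ and $n\ge1$. By Steps 3 and 4, $K$ embeds $\ker(P_{\theta'}-\lambda)^n$ in $\ker(P_\theta-\lambda)^n$. Likewise, $K^*$ embeds $\ker(P^*_\theta-\bar\lambda)^n$ in $\ker(P^*_{\theta'}-\bar\lambda)^n$. For a compact operator these kernels are finite-dimensional, and their dimensions are unchanged on taking adjoints. So all four dimensions agree. ∎

**Proof of Theorem 4.** The argument is a direct version of the perturbation method of Keller and Liverani (1999).

In case 1, use Theorem 3 to arrange that $\theta_0=\theta_-$, $\beta_1=\dots=\beta_k=1$ and $\beta_0\to0$. Let $P_\beta$ be the kernel of $Y$ under the proper prior, and $\pi_\beta$ its invariant law. Let $P$ be the kernel in (U) for case 1, and in (C) for case 2. Take $v=d/2$.

*Step 1: comparison with (3).* The calculation in Theorem 1 shows that $P_\beta$ follows (3) with each $G_l$ replaced by $G_l/\kappa_l$. In case 1, $\kappa_0=1+\beta_0Y_k$ and $\kappa_s=1$ for $s\ge1$. In case 2, where all coordinates of $Y$ are at least 1,

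$$
\kappa_0=1+\frac{\beta_0}{Y_k},\qquad \kappa_s=1+\frac{\beta_s\kappa_0Y_s}{G_0Y'_{s-1}}.
$$

In both cases $A_s$ is unchanged, and $B_s$ is multiplied by at most $1+\beta_0$. Running the two chains from the same point with the same $G_l$ therefore gives $Y^\beta(t)\le(1+\beta_0)^tY(t)$.

Fix $T\ge1$ and $r_0>m(v)$. For small $\beta$, (F2) gives

$$
V(Y^\beta(T))^v\le2\,(U(T)Y_k(T))^v.\tag{8}
$$

By Lemma 2(b), both $P_\beta^TV^v$ and $P^TV^v$ are then at most $C_T+Cr_0^TV^v$, with $C$ independent of $T$. For $L$ large, this is at most $2Cr_0^TV^v$ on $\{V>L\}$.

Now consider starting points in $\{V\le L\}$. The domination above shows that every $\kappa_l(t)$, $t\le T$, tends to 1 in probability, uniformly over these points. Each $\kappa_l(t)$ is determined before $G_l(t)$ is drawn. So the joint law of the variables $G_l(t)/\kappa_l(t)$ converges in total variation to that of the $G_l(t)$, again uniformly.

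Inequality (8) supplies uniform integrability. Hence $P_\beta^Tf\to P^Tf$ uniformly on $\{V\le L\}$ and over $\|f\|_v\le1$. Combining the two regions,

$$
\limsup_\beta\|P^T_\beta-P^T\|_{\mathcal B_v\to\mathcal B_v}\le Cr_0^T.\tag{9}
$$

*Step 2: counting eigenvalues.* Let $r>m(v)$ differ from all the $\lambda_j$, and choose $r_0\in(m(v),r)$. By Lemma 3, $P$ splits at $r$. Neumann series on the two spectral subspaces give $\|(z-P^T)^{-1}\|\le Cr^{-T}$ for $|z|=r^T$, uniformly in $T$.

Choose $T$ large and then $\beta$ small. By (9), no operator on the segment from $P^T$ to $P_\beta^T$ has spectrum on that circle. The exterior spectral projection is continuous along the segment, so its rank is constant.

Thus $P_\beta$ splits at $r$, and it has as many eigenvalues in $|z|>r$ as $P$ has, counted with multiplicity. The same holds for $P_\beta^*$.

*Step 3: conclusion.* We have $V^v\in L^2(\pi_\beta)$. In case 1 this holds because $2v<\theta_s$ for $s\ge1$. In case 2 it holds because $\pi_\beta$ has exponential tails.

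For $R(\theta_-,\theta_+)<r<1$, the exterior projection has rank one, so it is $f\mapsto\pi_\beta(f)$. Lemma 4 gives $\rho\le r$ for small $\beta$. This proves the upper bound.

If $d>2$, also take $r'\in(m(d/2),m(1))$ different from all the $\lambda_j$. Comparing the counts at $r'$ and $r$ shows that $P_\beta$ has an eigenfunction in $\mathcal B_v\subset L^2(\pi_\beta)$ whose eigenvalue satisfies $r'<|\lambda|<r$. This function is not $\pi_\beta$-null, because $P_\beta(Y,\cdot)\ll\pi_\beta$ for every $Y$. It has mean zero, because $\lambda\neq1$. Hence $\rho>r'$ for small $\beta$. Let $r'\uparrow m(1)=\theta_-/(\theta_+-1)$. ∎
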